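# The exact price of smoothness in estimating a Gaussian mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth James-Stein thresholding replaces a discontinuous rule by one of bounded slope, whose risk can be estimated from the data. We show that a replacement of bounded slope exists for every estimator of a Gaussian mean under squared error, and we compute its price. For any dimension $N$, estimator $f$, noise level $\sigma$ and $L>1$, there is an $L$-Lipschitz estimator whose risk at noise level $(1-1/L)\sigma$ is, at every mean vector, no larger than the risk of $f$ at level $\sigma$. The new estimator solves a strongly convex penalized least squares problem. For general $f$ this is an existence theorem. For posterior means and global minimizers of penalized least squares criteria, the construction is explicit and the comparison holds for every realization of the noise.

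The factor $1-1/L$ is the best that holds in all dimensions. A larger fixed factor can force a risk proportional to $N$ where $f$ has vanishing risk. If the noise level is instead kept at one, the worst-case excess risk is of order $\min(N,N^{3/2}/L)$, for large $N$ and $L$ up to a small multiple of $N/\log N$. As consequences, Lipschitz estimators are minimax within a factor $(1-1/L)^{-2}$ on every star-shaped set, and satisfy a sparsity oracle inequality for every regression matrix.

**Keywords:** James-Stein estimator, Lipschitz estimator, oracle inequality, stability, Stein unbiased risk estimate, weakly convex penalty

## 1 Introduction

The estimator of James and Stein (1961) improves on maximum likelihood in the canonical model
$$
Y=\alpha+\sigma Z,\qquad Z\sim \mathrm N(0,I_N), \tag{1}
$$
as soon as $N>2$. Here an estimator is a Borel map $f:\mathbb R^N\to\mathbb R^N$, and it is judged by its $\ell_2$-risk
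$$
R_\sigma(f,\alpha)=\mathrm E\|f(\alpha+\sigma Z)-\alpha\|^2\in[0,\infty].
$$
The positive part of the James-Stein estimator is also stable: it is 2-Lipschitz in every dimension. The fitted values of ridge regression, of lasso (Tibshirani, 1996) and of every other convex penalized least squares method are 1-Lipschitz. Such a bound limits the effect of perturbing the data, makes the loss concentrate, and makes the unbiased risk estimate (SURE) of Stein (1981) valid and accurate (Bellec and Zhang, 2021).

Many estimators with good risk have no such bound. Hard thresholding (Donoho and Johnstone, 1994) and best subset selection jump, and posterior means can be arbitrarily steep. Two kinds of remedy have been proposed.

The first is to perturb the data and average (Breiman, 1996; Efron, 2014). By Jensen's inequality, the risk of $y\mapsto \mathrm Ef(y+\omega Z)$ at noise level $(\sigma^2-\omega^2)^{1/2}$ is at most that of $f$ at level $\sigma$. Oliveira, Lei and Tibshirani (2024) use added noise to estimate the risk of arbitrary rules at an inflated noise level, and Soloff, Barber and Willett (2024) show that bagging makes bounded rules stable in an average sense. Averaging gives no universal bound on the slope, however. Applied to $a\,\mathrm{sign}(y)$, it leaves the slope $a\sqrt{2/\pi}/\omega$ at zero.

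The second is to redesign a particular rule, as with firm shrinkage (Gao and Bruce, 1997) or the minimax concave penalty (Zhang, 2010). In this spirit Sardy (preprint; 2012) introduced the smooth James-Stein function
$$
\eta_{\lambda,\nu,\gamma}(y)=\Big(1-\frac{\lambda^\nu}{\|y\|^\nu}\Big)_+^{\gamma}\,y .
$$
It approaches hard thresholding as $\nu$ grows. Sardy observed that SURE deteriorates as the function steepens, and that a smoother function leads to better tuning. His work raises a general question. *How much accuracy must be given up to bound the slope of an estimator by $L$?*

We answer this question for all estimators at once. Throughout, $L>1$ unless otherwise stated, and
$$
\kappa=1-1/L .
$$
Our main result is that in model (1), for every $f$ and $\sigma$, there is an $L$-Lipschitz $g$ such that
$$
R_{\kappa\sigma}(g,\alpha)\le R_\sigma(f,\alpha)\qquad\text{for all }\alpha\in\mathbb R^N, \tag{2}
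$$
and that no factor larger than $\kappa$ works in all dimensions. In terms of independent Gaussian replicates, a slope of $L$ costs a factor $\{L/(L-1)\}^2$ in sample size. A slope of 2 requires four times as many observations, and a slope of 21 about ten percent more.

The transformation behind (2) is known. It is a rescaled Yosida approximation, whose regularity goes back to Minty (1962). On penalties it acts through the proximal hull, or quadratic envelope (Rockafellar and Wets, 1998; Carlsson, 2019). Yukawa and Yamada (2025) use such a conversion to make discontinuous shrinkage operators continuous. On a finite dictionary it gives $Q$-aggregation (Dai, Rigollet and Zhang, 2012). We also use the gradient structure of Gaussian posterior means (Brown, 1971; Gribonval, 2011) and the classical complete class argument. What is new, to our knowledge, is the comparison across noise levels, its validity for arbitrary estimators, and its optimality.

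Section 2 defines the smooth version of an estimator of gradient type and compares the two losses. Section 3 states (2) and its minimax consequence. Section 4 shows that $\kappa$ is optimal and gives the price at an unchanged noise level. Section 5 turns to risk estimation, and Section 6 to regression. The longer proofs are in the appendices.

## 2 The smooth version of an estimator

Let $\mathcal G_L$ be the set of $L$-Lipschitz maps that are gradients of convex functions on $\mathbb R^N$. A closed proper convex function is $1/L$-strongly convex if and only if its conjugate has an $L$-Lipschitz gradient (Rockafellar and Wets, 1998, Proposition 12.60). Hence $\mathcal G_L$ consists exactly of the estimators
$$
g(y)=\arg\min_u\ \tfrac12\|y-u\|^2+\mathrm{pen}(u), \tag{3}
$$
where $\mathrm{pen}+\frac\kappa2\|\cdot\|^2$ is closed, proper and convex. The penalty may have concavity up to $\kappa<1$, and the whole criterion remains strongly convex.

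We say that $f$ is of *gradient type* if there is a convex $\psi:\mathbb R^N\to\mathbb R$ with $f(x)\in\partial\psi(x)$ for all $x$. There are two main examples.

- If $f(x)$ is, for each $x$, a global minimizer of $\frac12\|x-u\|^2+p(u)$, with any penalty or constraint $p$, take $\psi(x)=\sup_u\{\langle x,u\rangle-\frac12\|u\|^2-p(u)\}$.
- If $f$ is the posterior mean in (1) under a prior $\pi$, take $\psi(x)=\sigma^2\log\int\exp[\{\langle x,a\rangle-\|a\|^2/2\}/\sigma^2]\,\pi(da)$.

We shall repeatedly use the monotonicity of subgradients:
$$
\langle u-u',x-x'\rangle\ge0\qquad\text{if }u\in\partial\psi(x),\ u'\in\partial\psi(x'). \tag{4}
$$

**Definition.** Let $f$ be of gradient type, and let $\psi^*$ be the conjugate of $\psi$. The *smooth version* of $f$ is
$$
f_L(y)=\arg\min_u\ \tfrac12\|y-u\|^2+\kappa\{\psi^*(u)-\tfrac12\|u\|^2\}. \tag{5}
$$

By (3), $f_L\in\mathcal G_L$. The optimality condition for (5) is $y-(1-\kappa)u\in\kappa\,\partial\psi^*(u)$. Thus $u=f_L(y)$ is the unique solution of
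$$
u\in\partial\psi\Big(y+\frac{y-u}{L-1}\Big). \tag{6}
$$
In words, the smooth version is the fit that the original rule reproduces after the residual has been inflated by $1/\kappa$, with averaging allowed in case of ties.

**Property 1.** *If $f$ is of gradient type, then for all $\alpha,z\in\mathbb R^N$,*
$$
\|f_L(\alpha+\kappa z)-\alpha\|\le\|f(\alpha+z)-\alpha\|. \tag{7}
$$

**Proof:** Put $y=\alpha+\kappa z$, $u=f_L(y)$ and $v=f(\alpha+z)$. Since $\kappa L=L-1$,
$$
y+\frac{y-u}{L-1}=\alpha+z+\frac{\alpha-u}{L-1}.
$$
By (6), $u$ is a subgradient of $\psi$ at this point, while $v$ is a subgradient at $\alpha+z$. So (4) gives $\langle u-v,\alpha-u\rangle\ge0$. Therefore
$$
\|v-\alpha\|^2=\|v-u\|^2+\|u-\alpha\|^2+2\langle v-u,u-\alpha\rangle\ge\|u-\alpha\|^2.\qquad\square
$$

Inequality (7) is deterministic. It applies to any noise distribution and to any increasing function of the Euclidean error. Passing from $f$ to $f_L$ does not require the noise level.

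For example, let $f$ be hard thresholding of a block at $\lambda$, so that $\psi(x)=\frac12(\|x\|^2-\lambda^2)_+$. Solving (6) gives
$$
f_L(y)=\min\Big\{1,\ L\Big(1-\frac{\kappa\lambda}{\|y\|}\Big)_+\Big\}\,y .
$$
This is block firm shrinkage, which still sets whole blocks to zero. By Property 1, its loss under noise $\kappa z$ never exceeds that of hard thresholding under noise $z$.

When (6) has no closed form, one can refit and average. Start from $u_0=y$ and set
$$
v_k=f\Big(y+\frac{y-u_{k-1}}{L-1}\Big),\qquad u_k=\frac1k\sum_{j=1}^kv_j . \tag{8}
$$
This resembles bagging, with the current residual in place of a random perturbation.

**Property 2.** *Let $f$ be of gradient type and $L\ge2$. Suppose that $\|f(x)-\Pi x\|\le B$ for all $x$, where $\Pi$ is an orthogonal projection. Then $\|u_k-f_L(y)\|\le7B/\sqrt k$ for all $k\ge1$.*

**Proof:** Put $u=f_L(y)$, $x=y+(y-u)/(L-1)$ and $e_k=u_k-u$. For a unit vector $w$ and $t>0$, (4) gives $\langle u,w\rangle\le\langle f(x+tw),w\rangle\le\langle\Pi x,w\rangle+B+t$. Hence $\|u-\Pi x\|\le B$.

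The argument of $f$ in (8) is $x-e_{k-1}/(L-1)$. It follows that
$$
\langle v_k-u,e_{k-1}\rangle\le0,\qquad \|v_k-u\|\le2B+\|\Pi e_{k-1}\|.
$$
Since $ke_k=(k-1)e_{k-1}+(v_k-u)$, we obtain $k^2\|e_k\|^2\le\sum_{j\le k}\|v_j-u\|^2$, as in Blackwell (1956). Now $e_0=\kappa(x-u)$, so $\|\Pi e_0\|\le B$ and $\|e_1\|\le3B$. If $k\ge2$ and $\|\Pi e_j\|\le5B$ for all $j<k$, then $\|e_k\|\le7B/\sqrt k\le5B$. Induction completes the proof. $\square$

## 3 Oracle inequality for arbitrary estimators

Greedy methods, local minimizers and rules with data-driven hyperparameters need not be of gradient type. Under Gaussian noise and squared error, the conclusion of Property 1 nevertheless extends to them at the level of risks.

**Theorem 1:** *In model (1), let $N\ge1$, $\sigma>0$ and $L>1$. For every estimator $f$ there exists $g\in\mathcal G_L$ such that*
$$
R_{\kappa\sigma}(g,\alpha)\le R_\sigma(f,\alpha)\qquad\text{for all }\alpha\in\mathbb R^N .
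$$
*If $f$ is of gradient type, one can take $g=f_L$.*

**Proof:** See Appendix A.

A single $g$ serves all $\alpha$. It therefore inherits simultaneously every upper bound on the risk of $f$, including oracle inequalities and adaptation results.

For minimax risks over star-shaped sets, the change of noise level becomes a constant factor.

**Corollary 1.** *Let $\Theta\subset\mathbb R^N$ be star-shaped about one of its points. Then*
$$
\inf_{g\in\mathcal G_L}\ \sup_{\alpha\in\Theta}R_\sigma(g,\alpha)\ \le\ \Big(\frac L{L-1}\Big)^2\ \inf_f\ \sup_{\alpha\in\Theta}R_\sigma(f,\alpha),
$$
*where the last infimum is over all estimators.*

**Proof:** After a translation, $\kappa\Theta\subset\Theta$. Write $M(\Theta,\sigma)$ for the unrestricted minimax risk. By Theorem 1 and rescaling, the left side is at most
$$
M(\Theta,\sigma/\kappa)=\kappa^{-2}M(\kappa\Theta,\sigma)\le\kappa^{-2}M(\Theta,\sigma).\qquad\square
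$$

This covers convex sets, unions of subspaces and $\ell_q$ balls for all $q>0$. Even on convex sets, constrained least squares can miss the minimax rate (Chatterjee, 2014), and the general rate-optimal construction of Neykov (2023) selects points from successive packings. By Corollary 1, some strongly convex problem (3) comes as close as desired to the exact minimax risk, with a slope that depends only on the desired factor.

## 4 Optimality

### 4.1 The factor $1-1/L$

The next result shows that Theorem 1 fails by an amount proportional to $N$ as soon as $\kappa$ is increased. The infimum is over all $L$-Lipschitz estimators, whether or not they are gradients.

**Theorem 2:** *Fix $\sigma>0$. There are finite sets $\Theta_N\subset\mathbb R^N$ and estimators $f_N$ such that $\max_{\alpha\in\Theta_N}R_\sigma(f_N,\alpha)\to0$ and, for every fixed $L\ge1$ and $\tau\in(0,\sigma]$,*
$$
\lim_{N\to\infty}\ \frac1N\ \inf_{g\ L\text{-Lipschitz}}\ \max_{\alpha\in\Theta_N}R_\tau(g,\alpha)=\{L\tau-(L-1)\sigma\}_+^2 . \tag{9}
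$$

**Proof:** See Appendix B.

The limit is positive exactly when $\tau>\kappa\sigma$. For such $\tau$, even the weaker guarantee $R_\tau(g,\alpha)\le CR_\sigma(f,\alpha)+o(N)$ is impossible in general, for any constant $C$.

For $L=1$ the limit is $\tau^2$, the normalized risk of the raw data. On these sets no convex penalty improves asymptotically on the raw data at any fixed noise level $\tau\le\sigma$. A penalty with concavity $\tau/\sigma<1$ achieves vanishing risk. Celentano and Montanari (2022) found a different limitation of convex penalties, in regression with random designs.

### 4.2 The price at an unchanged noise level

One may prefer to keep the noise level and accept an additive remainder. Taking $\sigma=1$, the best remainder valid for all estimators is
$$
\Delta(N,L)=\sup_f\ \inf_{g\ L\text{-Lipschitz}}\ \sup_{\alpha\in\mathbb R^N}\ \{R_1(g,\alpha)-R_1(f,\alpha)\}.
$$

**Theorem 3:** *There are absolute constants $c_1,c_2,N_0>0$ such that, for $N\ge N_0$ and $1\le L\le N/(34\log N)$,*
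$$
c_1\min(N,N^{3/2}/L)\ \le\ \Delta(N,L)\ \le\ c_2\min(N,N^{3/2}/L).
$$

**Proof:** See Appendix C.

Since $\Delta$ is nonnegative and nonincreasing in $L$, it follows that $\Delta(N,L)=o(N)$ if and only if $L/\sqrt N\to\infty$. The reduction of the noise level in Theorem 1 is thus necessary for a slope free of the dimension.

## 5 Stein unbiased risk estimate and stability

We return to the purpose for which smooth thresholding was introduced. Let $f$ and $g$ be as in Theorem 1, put $\tau=\kappa\sigma$, and observe $Y=\alpha+\tau Z$. Since $g$ is Lipschitz,
$$
\mathrm{SURE}=\|Y-g(Y)\|^2+2\tau^2\operatorname{div}g(Y)-N\tau^2
$$
is unbiased for its risk, however irregular $f$ may be.

**Corollary 2.** *Write $R=R_\sigma(f,\alpha)$ and suppose $R<\infty$. Then for all $t>0$ and $\alpha'\in\mathbb R^N$,*
$$
\mathrm E\{\mathrm{SURE}-\|g(Y)-\alpha\|^2\}^2\le2N\tau^4+4\tau^2R+4(L-2)_+\tau^3\sqrt{NR}, \tag{10}
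$$
$$
\mathrm P\{\|g(Y)-\alpha\|>\sqrt R+L\tau\sqrt{2t}\}\le e^{-t}, \tag{11}
$$
$$
R_\tau(g,\alpha')^{1/2}\le\sqrt R+\max(1,L-1)\|\alpha'-\alpha\|. \tag{12}
$$

**Proof:** Rescale so that $\tau=1$. The Jacobian $J$ of $g$ is almost everywhere symmetric, with eigenvalues in $[0,L]$. For Lipschitz estimators, Bellec and Zhang (2021, Theorem 3.1) show that the left side of (10) equals
$$
4\,\mathrm E\|Y-g(Y)\|^2+4\,\mathrm E\operatorname{tr}J^2-2N .
$$
Stein's identity gives $\mathrm E\|Y-g(Y)\|^2\le R+N-2\,\mathrm E\operatorname{tr}J$ and $0\le\mathrm E\operatorname{tr}J=\mathrm E\langle Z,g(Y)-\alpha\rangle\le\sqrt{NR}$. Together with $\operatorname{tr}J^2\le L\operatorname{tr}J$, this proves (10).

Inequality (11) is Gaussian concentration for the $L$-Lipschitz function $z\mapsto\|g(\alpha+z)-\alpha\|$, whose mean is at most $\sqrt R$.

Finally, $h(y)=g(y)-y$ is $\max(1,L-1)$-Lipschitz, and $g(\alpha'+Z)-\alpha'=h(\alpha'+Z)+Z$. Minkowski's inequality gives (12). $\square$

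For $L\le2$, the bound (10) is the exact value for a constant estimator with risk $R$. In the same range, (12) turns a risk bound on a model into a bound under misspecification, with leading constant one on the root scale.

Smoothness of higher order, the role of $\gamma$ in the smooth James-Stein function, costs arbitrarily little more. For $0<\omega<\kappa\sigma$, put $g_\omega(y)=\mathrm Eg(y+\omega Z)$. This map belongs to $\mathcal G_L$ and is infinitely differentiable, so its SURE is a smooth function of the data. By Jensen's inequality, its risk at level $(\kappa^2\sigma^2-\omega^2)^{1/2}$ is at most $R_\sigma(f,\alpha)$.

## 6 Extension to the non-canonical model

Let $X$ be an $N\times P$ regression matrix. Prediction amounts to estimating the mean $\mu$ of $Y$, so Theorem 1 applies with no condition on $X$.

**Corollary 3.** *For every $X$, $\tau>0$ and $L>1$, there is $g\in\mathcal G_L$ such that, for all $\mu\in\mathbb R^N$ and all $\alpha\in\mathbb R^P$ with $k=\|\alpha\|_0$ nonzero entries,*
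$$
R_\tau(g,\mu)\le\|X\alpha-\mu\|^2+\frac{\tau^2}{\kappa^2}\Big\{5k\log\frac{2eP}k+3\Big\},
$$
*where the logarithmic term is zero for $k=0$.*

**Proof:** Let $\Pi_S$ project on the span of the columns indexed by $S$. For any positive probability weights $\pi_S$, Leung and Barron (2006) give an estimator $f$ with
$$
R_\sigma(f,\mu)\le\min_S\{\|\Pi_S\mu-\mu\|^2+\sigma^2|S|+4\sigma^2\log(1/\pi_S)\}.
$$
Take $\pi_S$ proportional to $2^{-|S|-1}\binom P{|S|}^{-1}$. Then $\log(1/\pi_S)\le k\log(2eP/k)+\log2$ when $|S|=k$. Apply Theorem 1 with $\sigma=\tau/\kappa$. $\square$

Best subset selection can be smoothed explicitly. The fit minimizing $\|y-X\alpha\|^2+\lambda^2\|\alpha\|_0$ is of gradient type, with $\psi(y)=\frac12\max_S\{\|\Pi_Sy\|^2-\lambda^2|S|\}$. Comparison with the full least squares fit shows that Property 2 applies, with $\Pi$ the projection on the range of $X$ and $B=\lambda\sqrt{\operatorname{rank}X}$. Each iteration requires a best subset fit. The limit averages the fits that are tied in (6), and we make no claim about its number of variables.

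Theorem 1 also extends to estimation of the coefficients. Suppose that $Y=X\alpha+\sigma Z$ and that $X^TX$ has smallest eigenvalue $d>0$. Least squares is then a $1/d$-Lipschitz function of the sufficient statistic $X^TY$.

**Theorem 4:** *Suppose $X$ has full column rank, and let $\sigma>0$ and $L>1$. For every Borel $f:\mathbb R^N\to\mathbb R^P$, there is an $L/d$-Lipschitz $g:\mathbb R^P\to\mathbb R^P$ such that, for all $\alpha\in\mathbb R^P$,*
$$
\mathrm E\|g\{X^T(X\alpha+\kappa\sigma Z)\}-\alpha\|^2\le\mathrm E\|f(X\alpha+\sigma Z)-\alpha\|^2 .
$$

**Proof:** See Appendix D.

## 7 Conclusion

Under Gaussian noise and squared error, every estimator can be replaced by one of slope at most $L$. The price is a factor $1-1/L$ on the noise level, and no better factor holds in all dimensions. Strongly convex penalized least squares can therefore match every risk function up to an arbitrarily small loss of efficiency, provided the penalty itself may be nonconvex. With convex penalties, no fixed loss of efficiency suffices.

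Some assumption on the noise is needed for arbitrary $f$. If $N=1$, $Z=\pm1$ with equal probabilities and $\sigma$ is irrational, a discontinuous rule recovers every rational $\alpha$ exactly. No continuous rule does so at any positive noise level.

We leave three questions open. Which other noise laws admit an analogue of Theorem 1? Can $g$ be computed efficiently for useful estimators that are not of gradient type? Can Theorem 4 be strengthened to a Lipschitz constant of order $L/\sqrt d$ with respect to $Y$ itself?

## A Oracle inequality

The following lemma is the complete class argument in the form we need.

**Lemma.** *Let $\mathcal C$ be a nonempty convex set of $K$-Lipschitz maps from $\mathbb R^m$ to itself, closed under locally uniform convergence. For each $\alpha\in\mathbb R^m$, let $T_\alpha$ be a random vector with finite second moment, and put $r(g,\alpha)=\mathrm E\|g(T_\alpha)-\alpha\|^2$. Let $b:\mathbb R^m\to[0,\infty]$. Suppose that, for every finitely supported probability $\pi$, some $g\in\mathcal C$ satisfies*
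$$
\int r(g,\alpha)\,\pi(d\alpha)\le\int b(\alpha)\,\pi(d\alpha). \tag{13}
$$
*Then some $g\in\mathcal C$ satisfies $r(g,\alpha)\le b(\alpha)$ for all $\alpha$.*

**Proof:** We may assume that $\Theta=\{b<\infty\}$ contains a point $\alpha_0$. For $\varepsilon>0$ and a finite $F\subset\Theta$ containing $\alpha_0$, let
$$
\mathcal C(F,\varepsilon)=\{g\in\mathcal C:\ r(g,\alpha)\le b(\alpha)+\varepsilon\text{ for all }\alpha\in F\}.
$$

We first show that this set is nonempty. Since $r(\cdot,\alpha)$ is finite and convex, the set
$$
U=\{(r(g,\alpha))_{\alpha\in F}:g\in\mathcal C\}+[0,\infty)^F
$$
is nonempty and convex. Suppose that $w^0=(b(\alpha)+\varepsilon)_{\alpha\in F}$ is not in $U$. Then there is a nonzero $\pi\in\mathbb R^F$ with $\langle\pi,w\rangle\ge\langle\pi,w^0\rangle$ for all $w\in U$. Because $U$ is closed under increasing any coordinate, $\pi\ge0$. Normalizing $\pi$ to a probability contradicts (13).

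By Fatou's lemma, $\mathcal C(F,\varepsilon)$ is closed under locally uniform convergence. Its members are $K$-Lipschitz and satisfy
$$
\|g(0)\|\le\|\alpha_0\|+\{b(\alpha_0)+\varepsilon\}^{1/2}+K\,\mathrm E\|T_{\alpha_0}\|.
$$
It is therefore compact by the Arzelà-Ascoli theorem. Any finite intersection of these sets contains another set of the same form. Hence they all have a common element, which is the required $g$. $\square$

To prove Theorem 1, take $\mathcal C=\mathcal G_L$, $T_\alpha=\alpha+\kappa\sigma Z$ and $b(\alpha)=R_\sigma(f,\alpha)$. The class $\mathcal G_L$ is convex. It is also closed: if $\nabla\psi_n\to g$ locally uniformly and $\psi_n(0)=0$, then $\psi_n$ converges to a convex function with gradient $g$.

Given a finitely supported prior $\pi$, let $f^\pi$ be its posterior mean at noise level $\sigma$. It is of gradient type, so its smooth version $f^\pi_L$ belongs to $\mathcal G_L$. Property 1 with $z=\sigma Z$, followed by the Bayes optimality of $f^\pi$, gives
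$$
\int R_{\kappa\sigma}(f^\pi_L,\alpha)\,\pi(d\alpha)\le\int R_\sigma(f^\pi,\alpha)\,\pi(d\alpha)\le\int R_\sigma(f,\alpha)\,\pi(d\alpha).
$$
This is (13), and the lemma provides $g$. The last assertion of the theorem follows directly from Property 1. $\square$

## B Optimality of the factor $1-1/L$

By rescaling, take $\sigma=1$. For any $L$-Lipschitz $g$, Minkowski's inequality gives
$$
\big|R_\tau(g,\alpha)^{1/2}-R_{\tau'}(g,\alpha)^{1/2}\big|\le L|\tau-\tau'|\sqrt N . \tag{14}
$$
We use sets on which the best risk jumps from nearly $0$ to nearly $N$ around noise level one. Good channel codes are known to show such a jump (Merhav, Guo and Shamai, 2010). We derive it from two published results.

(i) *Gaussian channel coding theorem* (Gallager, 1968, Section 7.4). Let $A>0$ and $0<\rho<\frac12\log(1+A)$. For some $c>0$ and all large $N$, there is a finite set $\Theta$ of at least $e^{N\rho}$ points of norm at most $\sqrt{NA}$, and a map $f:\mathbb R^N\to\Theta$, such that $\mathrm P\{f(\alpha+Z)\ne\alpha\}\le e^{-cN}$ for every $\alpha\in\Theta$.

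(ii) *Information and Bayes risk* (Guo, Shamai and Verdú, 2005). Let $\alpha$ be random with finite second moment, and let $m(t)$ be its Bayes risk at noise level $t^{-1/2}$. The mutual information between $\alpha$ and $\alpha+Z$ is $\frac12\int_0^1m(t)\,dt$.

**Construction.** Fix $\delta\in(0,1/3)$, and apply (i) with $A=1/\delta$ and $2\rho=\log(1+A)-\delta^2$. For large $N$,
$$
\max_{\alpha\in\Theta}R_1(f,\alpha)\le4NAe^{-cN}\le\delta. \tag{15}
$$
Put the uniform prior on $\Theta$. By Fano's inequality, the mutual information is at least $(1-e^{-cN})N\rho-\log2$. The best multiple of the data gives $m(t)\le NA/(1+At)$. Hence by (ii), for large $N$,
$$
\int_0^1\Big\{\frac A{1+At}-\frac{m(t)}N\Big\}dt\le2\delta^2,
$$
with a nonnegative integrand. Some $t\in[1-\delta,1]$ therefore satisfies
$$
\frac{m(t)}N\ge\frac A{1+A}-2\delta\ge1-3\delta. \tag{16}
$$
Let $\delta=\delta_N$ tend to zero slowly enough that (15) and (16) hold for all large $N$. This defines $\Theta_N$ and $f_N$, independently of $L$ and $\tau$.

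**Lower bound.** Let $g$ be $L$-Lipschitz. By (16), its maximal risk over $\Theta_N$ at level $t^{-1/2}$ is at least $(1-3\delta_N)N$. By (14),
$$
\max_{\alpha\in\Theta_N}\{R_\tau(g,\alpha)/N\}^{1/2}\ge(1-3\delta_N)^{1/2}-L\{(1-\delta_N)^{-1/2}-\tau\}.
$$
The right side tends to $L\tau-(L-1)$.

**Upper bound.** If $L=1$, take $g(y)=y$. If $L>1$ and $\tau\le\kappa$, apply Theorem 1 to $f_N$ with Lipschitz constant $1/(1-\tau)\le L$. This gives a maximal risk of at most $\delta_N$. If $L>1$ and $\tau>\kappa$, apply Theorem 1 with constant $L$ and then (14). This gives
$$
\max_{\alpha\in\Theta_N}R_\tau(g,\alpha)^{1/2}\le\sqrt{\delta_N}+L(\tau-\kappa)\sqrt N .
$$
Since $L(\tau-\kappa)=L\tau-(L-1)$, (9) follows. $\square$

## C The price at an unchanged noise level

Below, $c$ and $C$ are positive absolute constants, and $B_s$ is the closed ball of radius $s$ about the origin.

**Upper bound.** The identity map has excess risk at most $N$, which settles the case $L\le6\sqrt N$. Suppose then that $6\sqrt N<L\le N$.

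Let $\bar f(y)$ be the projection of $f(y)$ on $y+B_{2\sqrt N}$. When $\|y-\alpha\|\le2\sqrt N$, this ball contains $\alpha$ and the projection does not increase the loss. In all cases $\|\bar f(y)-\alpha\|\le\|y-\alpha\|+2\sqrt N$. Since $\mathrm E\|Z\|^4\le3N^2$ and $\mathrm P(\|Z\|^2>4N)\le2/(9N)$,
$$
R_1(\bar f,\alpha)\le R_1(f,\alpha)+4\,\mathrm E\big[\|Z\|^21\{\|Z\|^2>4N\}\big]\le R_1(f,\alpha)+4\sqrt N .
$$

Put $\sigma=1/\kappa$, so that $0<\sigma^2-1\le3/L$. The $\chi^2$ divergence of $\mathrm N(0,\sigma^2I_N)$ from $\mathrm N(0,I_N)$ is
$$
\{1-(\sigma^2-1)^2\}^{-N/2}-1\le18N/L^2 .
$$
By the Cauchy-Schwarz inequality,
$$
R_\sigma(\bar f,\alpha)-R_1(\bar f,\alpha)\le\frac{\sqrt{18N}}L\{\mathrm E(\|Z\|+2\sqrt N)^4\}^{1/2}\le\frac{CN^{3/2}}L .
$$
Apply Theorem 1 to $\bar f$ at level $\sigma$. Since $\kappa\sigma=1$ and $\sqrt N\le N^{3/2}/L$, the upper bound follows.

**Lower bound.** We use a lattice at the decoding threshold of Poltyrev (1994). Put
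$$
r=\sqrt N,\qquad r_1=r\Big(1-\frac{\log N}N\Big),\qquad \varepsilon=\frac1{16L},\qquad r_0=\frac r{1+\varepsilon},\qquad V=\operatorname{vol}B_r .
$$

*Step 1: the prior.* By the mean value theorem of Siegel (1945), for $N\ge2$ and any nonnegative integrable Borel function $h$, some lattice $\Lambda$ of covolume $V$ satisfies $\sum_{v\in\Lambda\setminus\{0\}}h(v)\le V^{-1}\int h$. Take
$$
h(v)=1\{\|v\|\le r/2\}+\tfrac18\,\mathrm E\big[(\|Z\|+r)^21\{\|Z-v\|\le r_1\}\big].
$$
As $(r_1/r)^N\le1/N$ and $\mathrm E(\|Z\|+r)^2\le4N$, we have $V^{-1}\int h\le2^{-N}+\frac12<1$. Thus distinct points of $\Lambda$ are more than $r/2$ apart, and
$$
\sum_{v\in\Lambda\setminus\{0\}}\mathrm E\big[(\|Z\|+r)^21\{\|Z-v\|\le r_1\}\big]\le8 . \tag{17}
$$
Let $F=\Lambda\cap B_s$. Since $|F|V/\operatorname{vol}B_{s+2r}\to1$ as $s\to\infty$, we can fix $s$ with
$$
\operatorname{vol}B_{s+2r}\le|F|\,V\Big(\frac{1+2\varepsilon}{1+\varepsilon}\Big)^N. \tag{18}
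$$
Let $\alpha$ be uniform on $F$, let $Y=\alpha+Z$, and let $f$ be the posterior mean. From now on, expectations include $\alpha$.

*Step 2: improving a given estimator.* Let $g$ be $L$-Lipschitz. Define $\tilde g(y)$ as the first point of $F$, in a fixed order, within distance $r_1$ of $y$. If there is none, put $\tilde g(y)=g(y)$.

If $\|Z\|\le r_1$, then $\tilde g$ selects a point of $F$. Whenever it selects a point other than $\alpha$, its error is at most $\|Z\|+r$, and (17) bounds the expected loss from such selections by 8. As $f$ is Bayes,
$$
\begin{aligned}
\mathrm E\|g(Y)-\alpha\|^2-\mathrm E\|f(Y)-\alpha\|^2
&\ge\mathrm E\|g(Y)-\alpha\|^2-\mathrm E\|\tilde g(Y)-\alpha\|^2\\
&\ge\mathrm E\big[\|g(Y)-\alpha\|^21\{\|Z\|\le r_1\}\big]-8 .
\end{aligned}\tag{19}
$$

*Step 3: a volume bound.* For $a\in F$ let
$$
A_a=\{z\in B_{r_1}:\|g(a+z)-a\|\le r/8\}.
$$
On $a+(1+2\varepsilon)A_a$, the map $g$ is within $r/8+2\varepsilon Lr=r/4$ of $a$. These sets are therefore disjoint, and they lie in $B_{s+2r}$. By (18), the average volume of the $A_a$ is at most $\operatorname{vol}B_{r_0}$.

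Let $\phi_0$ be the value of the standard normal density on the boundary of $B_{r_0}$. The density exceeds $\phi_0$ exactly in the interior of this ball, so
$$
\mathrm P(Z\in A_a)-\phi_0\operatorname{vol}A_a\le\mathrm P(\|Z\|\le r_0)-\phi_0\operatorname{vol}B_{r_0}.
$$
Averaging over $a$ gives $\mathrm P(Z\in A_\alpha)\le\mathrm P(\|Z\|\le r_0)$. The last line of (19) is thus at least
$$
\frac N{64}\big\{\mathrm P(\|Z\|\le r_1)-\mathrm P(\|Z\|\le r_0)\big\}-8 . \tag{20}
$$

*Step 4: the probability of the shell.* Put $w=\min\{1,\sqrt N/(17L)\}$. Then $r-r_0\ge w$. The assumption on $L$ gives $r-r_1=\log N/\sqrt N\le w/2$ for large $N$. By Stirling's formula, the density of $\|Z\|$ is at least $c$ on $[r-1,r]$ for large $N$. Hence (20) is at least $cNw/128-8$. Since $Nw\ge2\sqrt N\log N$, the constant 8 is negligible for large $N$. The supremum over $\alpha$ of the excess risk is at least its prior average, which proves the lower bound. $\square$

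## D Estimation of regression coefficients

Write $G=X^TX$. We apply the lemma of Appendix A to the class of all $L/d$-Lipschitz maps, with $T_\alpha=X^T(X\alpha+\kappa\sigma Z)$ and $b(\alpha)=\mathrm E\|f(X\alpha+\sigma Z)-\alpha\|^2$. It suffices to verify (13).

For a finitely supported prior $\pi$, the posterior mean at noise level $\sigma$ is $\nabla\psi(X^TY)$, where
$$
\psi(t)=\sigma^2\log\int\exp\big[\{\langle t,a\rangle-\|Xa\|^2/2\}/\sigma^2\big]\,\pi(da)
$$
is convex. Put $c=d/(L-1)$, and let $h$ be the gradient of the conjugate of $\psi^*+\frac c2\|\cdot\|^2$. Then $h$ is $1/c$-Lipschitz, and $u=h(w)$ satisfies $u=\nabla\psi(w-cu)$. For $w=t+c\alpha$, (4) gives $\langle u-\nabla\psi(t),\alpha-u\rangle\ge0$. As in Property 1,
$$
\|h(t+c\alpha)-\alpha\|\le\|\nabla\psi(t)-\alpha\|\qquad\text{for all }t,\alpha\in\mathbb R^P. \tag{21}
$$

The symmetric matrix $H=I+cG^{-1}$ commutes with $G$ and has operator norm $1/\kappa$. So $\sigma^2(G-\kappa^2HGH)$ is positive semidefinite. Let $\zeta$ be an independent centered Gaussian vector with this covariance, and define
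$$
g(t)=\mathrm E\,h(Ht+\zeta).
$$
The Lipschitz constant of $g$ is at most $1/(c\kappa)=L/d$.

The vector $HT_\alpha+\zeta$ has law $\mathrm N(G\alpha+c\alpha,\sigma^2G)$. This is also the law of $X^T(X\alpha+\sigma Z)+c\alpha$. Jensen's inequality and (21) give
$$
\mathrm E\|g(T_\alpha)-\alpha\|^2\le\mathrm E\big\|\nabla\psi\{X^T(X\alpha+\sigma Z)\}-\alpha\big\|^2 .
$$
Integrating with respect to $\pi$ and using the Bayes optimality of the posterior mean yields (13). $\square$

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903. arXiv:1811.04121.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1–8.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Annals of Statistics* 24, 2350–2383.

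Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42, 855–903.

Carlsson, M. (2019). On convex envelopes and regularization of non-convex functionals without moving global minima. *Journal of Optimization Theory and Applications* 183, 66–84.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50, 170–196.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* 42, 2340–2381.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40, 1878–1905.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Efron, B. (2014). Estimation and accuracy after model selection. *Journal of the American Statistical Association* 109, 991–1007.

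Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statistica Sinica* 7, 855–874.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing* 59, 2405–2410.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51, 1261–1282.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* 1, 361–379.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396–3410.

Merhav, N., Guo, D. and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Transactions on Information Theory* 56, 1400–1416.

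Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 341–346.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory* 69, 1244–1260.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electronic Journal of Statistics* 18. arXiv:2111.09447.

Poltyrev, G. (1994). On coding without restrictions for the AWGN channel. *IEEE Transactions on Information Theory* 40, 409–417.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Sardy, S. (preprint). Generalized and smooth James-Stein model selection. Archive ouverte UNIGE, unige:12040.

Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient. *Journal of the American Statistical Association* 107, 800–813. arXiv:1110.1012.

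Siegel, C. L. (1945). A mean value theorem in geometry of numbers. *Annals of Mathematics* 46, 340–347.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B* 58, 267–288.

Yukawa, M. and Yamada, I. (2025). Continuous relaxation of discontinuous shrinkage operator: proximal inclusion and conversion. *IEEE Open Journal of Signal Processing*.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* 38, 894–942.
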